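# Simulation under a Perturbed Maximum Likelihood Constraint: a $\sqrt{\log n}$ Threshold for Bounded Scores

Claude

*Autonomous unpublished manuscript*

**Summary.** Conditional goodness of fit tests require replicates of a sample that share its maximum likelihood estimate. We study this simulation problem for $n$ independent observations, when the likelihood equations are perturbed by Gaussian noise of standard deviation $\sigma$ and one observation moves the score by at most $\Delta$. The basic target is then a product distribution with a Gaussian weight on a sum. For $\sigma\ge 4\Delta\sqrt{\log 2n}$, we prove that each update of the Gibbs sampler contracts the Kullback divergence to this target by a factor $1-0.9/n$, whatever the sample spaces, the distributions and the number of constraints. Thus $O(n\log n)$ updates suffice from any start with a polynomially bounded residual. The order of the threshold is exact: with $1/12$ in place of $4$, no polynomial time sampler exists unless NP = RP, even for logistic regression. Outside exponential families an accept-reject step is needed, and we bound its cost for plug-in replicates when second derivatives are also bounded. For exponential regression models whose posteriors are sufficiently strongly log-concave, we simulate the conditional predictive distribution and bound the calibration error of its p-value for every test statistic.

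*AMS classification.* Primary 65C05. Secondary 60J22, 62F03, 62F15, 68Q17.

*Keywords:* co-sufficient sampling, computational threshold, conditional predictive p-value, Gibbs sampler, goodness of fit, mixing time

## 1. Introduction

Robert and Rousseau (2002) calibrate a Bayesian measure of lack of fit by a conditional predictive p-value (Bayarri and Berger, 2000), with the maximum likelihood estimator as conditioning statistic. Their asymptotic justification, pursued in Fraser and Rousseau (2008), applies to any test statistic. To use it, one must simulate samples with a prescribed value of the estimator. They do so for normal and exponential samples and defer the general case to later work.

The same obstacle appears in approximate co-sufficient sampling (Barber and Janson, 2022). There the likelihood equations are perturbed by Gaussian noise, so that the conditional distribution does not degenerate in models like logistic regression. The replicates come from a Markov chain. The device of Besag and Clifford (1989) protects the level of the test however slow this chain is, but a chain that does not move gives no power. Computational cost is one of the reasons given by Bhaduri *et al.* (2025) for seeking other conditioning statistics. Further simulation schemes are proposed by Broniatowski and Caron (2012), Lindqvist *et al.* (2020) and Mano (2025). We know of no bound on running time that covers a general model with a small perturbation and many parameters.

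The difficulty lies in distributions of the form

$$
\nu(dy)\ \propto\ \exp\left\{-\frac{|S(y)-b|^2}{2\sigma^2}\right\}\prod_{i=1}^n p_i(dy_i),\qquad S(y)=\sum_{i=1}^n\xi_i(y_i)\in\mathbb R^d, \tag{1}
$$

where $\xi_i$ stands for the score of the $i$th observation. For the conditioning to remove the parameter, $\sigma$ must be small compared with the fluctuations of $S$, which are of order $\sqrt n$. In this range the constraint couples all the observations strongly, and direct rejection has a cost exponential in $d$.

We determine, up to a constant factor, how small $\sigma$ can be made in general. If each $\xi_i$ has a range of diameter at most $\Delta$, the answer is

$$
\sigma\asymp\Delta\sqrt{\log n}.
$$

Above $4\Delta\sqrt{\log 2n}$, the ordinary Gibbs sampler contracts the Kullback divergence almost as fast as for independent coordinates (Theorem 2). No condition on $d$, $b$ or the $p_i$ is needed. At $\Delta\sqrt{\log 2n}/12$, the problem is NP-hard (Theorem 3). In a regular model of fixed dimension, the noise we require moves the estimator by about $\sqrt{\log n}/n$, far less than its standard error.

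For binary observations, (1) is an Ising model $\exp(h\cdot y-y^TJy/2)$ with $J$ positive semidefinite. Theorem 2 then gives rapid mixing as soon as $\max_iJ_{ii}\le 1/(64\log 2n)$, whatever the rank and the norm of $J$. In comparison, the spectral condition of Eldan *et al.* (2022) and Anari *et al.* (2022) confines the eigenvalues of $J$ to an interval of length less than one, which here means $\sigma$ of order $\sqrt n$. Koehler *et al.* (2022) allow larger eigenvalues of this sign at a cost exponential in their sum, and Mikulincer and Sohn (2025) treat a single outlying eigenvalue. Distribution (1) is also the law of confidential data given a sum released with Gaussian noise, as simulated in Ju *et al.* (2022).

Our proof borrows several ideas. The use of two independent copies is classical for correlation inequalities (Lebowitz, 1974; Regev and Stephens-Davidowitz, 2017). The Fourier argument is suggested by work on Gaussian measures on lattices, where a factor $\sqrt{\log n}$ also appears (Banaszczyk, 1993; Micciancio and Regev, 2007; Gentry *et al.*, 2008), although no lattice is available here. The passage from variances to mixing follows Anari *et al.* (2020, 2022). The new ingredients are the variance inequalities of Theorem 1 and the construction showing that the logarithm is necessary.

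Three restrictions apply. The scores must be bounded. Costs are counted in draws of one observation and, for the Bayesian p-value, draws from the ordinary posterior. Finally, the lower bound is a worst case statement, which does not exclude fast exact conditioning in particular models.

Section 2 deals with (1), and Section 3 returns to goodness of fit. The published results we use are stated in Appendix A, and the other appendices contain the remaining proofs.

## 2. Simulation under a perturbed linear constraint

### 2.1. Variances under the constraint

Let $n\ge2$, $\sigma>0$ and $L=\log 2n$. The $p_i$ are arbitrary probability measures on standard Borel spaces, the $\xi_i$ are measurable, and $b\in\mathbb R^d$. We impose two conditions:

(a) $|\xi_i(y)-\xi_i(y')|\le\Delta$ for all $i,y,y'$;

(b) $\sigma\ge4\Delta\sqrt L$.

Neither involves the $p_i$. They therefore continue to hold if $\nu$ is reweighted by a product of bounded positive functions of single coordinates. They also hold after conditioning on some coordinates, which replaces the corresponding $p_i$ with point masses.

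**Theorem 1.** *Under* (a) *and* (b), *for all bounded measurable real functions $g_1,\dots,g_n$,*

$$
\operatorname{Var}_\nu\Big(\sum_i g_i(Y_i)\Big)\le\Big(1+\frac1{10L}\Big)\sum_i\operatorname{Var}_\nu\big(g_i(Y_i)\big). \tag{2}
$$

*Moreover,*

$$
\operatorname{Cov}_\nu(S)\preceq\Big(1+\frac1n\Big)\sigma^2I_d. \tag{3}
$$

Exchanging coordinates between two independent copies of $Y$ removes both $b$ and the $p_i$, and leaves a symmetric model on $n$ signs. The Fourier representation of this model involves a product of cosines. The inequalities would follow quickly if that product were positive, so the main task is to show that the region where it can be negative is negligible, uniformly in $d$.

*Proof.* **Step 1: a bound on products of cosines.** Let $a_1,\dots,a_n\in\mathbb R^d$ satisfy $|a_i|^2\le\varepsilon:=1/(32L)$, and let $G$ be a standard normal vector. For $I\subset\{1,\dots,n\}$, put

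$$
K=\{x:\ |a_i\cdot x|\le\pi/4\text{ for all }i\},\qquad c_I(x)=\prod_{i\in I}\cos(a_i\cdot x),\qquad \zeta=\frac1{8n^4}.
$$

We claim that, for every $I$ and every $|u|\le1$,

$$
E\big[e^{u\cdot G}|c_I(G)|\,;\,G\notin K\big]\le\zeta\,E\big[c_I(G)\,;\,G\in K\big]. \tag{4}
$$

We first cover $K^c$ by the perceptron argument, as in Zhang (2002). Given $x\notin K$, start from $w_0=0$. As long as $x-w_j\notin K$, choose $a\in\{\pm a_1,\dots,\pm a_n\}$ with $a\cdot(x-w_j)>\pi/4$, and set $w_{j+1}=w_j+\pi a/(4\varepsilon)$. Then

$$
|x-w_{j+1}|^2\le|x-w_j|^2-\frac{\pi^2}{16\varepsilon}=|x-w_j|^2-2\pi^2L.
$$

The procedure thus stops after some number $k\ge1$ of steps, at a point $w$, and $x$ belongs to

$$
B_{w,k}=\{x:\ x-w\in K,\ \ |x|^2-|x-w|^2\ge2\pi^2Lk\}.
$$

For each $k$ there are at most $(2n)^k$ possible points $w$. The set $B_{w,k}$ is convex, since its second constraint is affine. Each of its points $m$ satisfies $|m|^2\ge2\pi^2Lk\ge25$, and therefore

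$$
u\cdot m-|m|^2/2\le-0.3\,|m|^2\le-5Lk. \tag{5}
$$

Fix one such set $B$ and define

$$
f(x)=\mathbb I_B(x)\,e^{u\cdot x-|x|^2/2}\,|c_I(x)|,\qquad h(z)=\mathbb I_K(z)\,e^{-|z|^2/2}\,c_I(z).
$$

For $x,x'\in B$, we have $m=(x+x')/2\in B$ and $z=(x-x')/2\in K$. For real $s$ and $|t|\le\pi/4$,

$$
|\cos(s+t)\cos(s-t)|=|\cos^2t-\sin^2s|\le\cos^2t.
$$

Hence $|c_I(x)c_I(x')|\le c_I(z)^2$. The parallelogram identity and (5) now give

$$
\sqrt{f(x)f(x')}\le e^{u\cdot m-|m|^2/2}\,h(z)\le(2n)^{-5k}\,h\Big(\frac{x-x'}2\Big).
$$

The Prékopa–Leindler inequality **A1**, applied to $f$ and $f(-\,\cdot)$, yields $\int f\le(2n)^{-5k}\int h$. Summing over the cover proves (4), because $\sum_{k\ge1}(2n)^{-4k}\le\zeta$.

**Step 2: the model on signs.** For $\tau\in\{-1,1\}^n$, let $a_\tau=\sum_i\tau_ia_i$. Denote by $\langle\cdot\rangle$ the expectation under the distribution proportional to $e^{-|a_\tau|^2/2}$. We show that, for $v\in\mathbb R^n$ and $|u|=1$,

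$$
\langle(v\cdot\tau)^2\rangle\le\Big(1+\frac1{10L}\Big)|v|^2,\qquad\langle(u\cdot a_\tau)^2\rangle\le1+\frac1n. \tag{6}
$$

Write $c$ for the product of all $n$ cosines, $c_{-ij}$ for the product without the indices $i$ and $j$, and $Z_K=E[c(G);G\in K]$. Since $e^{-|z|^2/2}=Ee^{\mathrm iG\cdot z}$, (4) implies

$$
Z:=2^{-n}\sum_\tau e^{-|a_\tau|^2/2}=E[c(G)]\ge(1-\zeta)Z_K.
$$

The same representation gives

$$
Z\big(\langle(v\cdot\tau)^2\rangle-|v|^2\big)=-E\sum_{i\ne j}v_iv_j\sin(a_i\cdot G)\sin(a_j\cdot G)\,c_{-ij}(G). \tag{7}
$$

On $K$, the integrand on the right, sign included, is

$$
c(G)\Big\{\sum_iv_i^2\tan^2(a_i\cdot G)-\Big(\sum_iv_i\tan(a_i\cdot G)\Big)^2\Big\}\le\frac{16}{\pi^2}\,c(G)\sum_iv_i^2(a_i\cdot G)^2.
$$

The function $c\,\mathbb I_K$ is even and log-concave, so **A2** gives $E[(a_i\cdot G)^2c(G);G\in K]\le\varepsilon Z_K$. The contribution of $K$ to (7) is thus at most $16\pi^{-2}\varepsilon|v|^2Z_K$.

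Since $c_{-ij}\le2c$ on $K$, (4) bounds the contribution of $K^c$ by $2\zeta Z_K(\sum|v_i|)^2\le2n\zeta|v|^2Z_K$. For $n\ge2$, we have $16\pi^{-2}\varepsilon\le0.051/L$, $2n\zeta\le0.044/L$ and $\zeta\le1/128$. The first part of (6) follows.

For the second part, use $(u\cdot z)^2e^{-|z|^2/2}=E[\{1-(u\cdot G)^2\}e^{\mathrm iG\cdot z}]$. With $s^2\le e^s+e^{-s}$ and (4), we obtain

$$
Z\big(\langle(u\cdot a_\tau)^2\rangle-1\big)=-E[(u\cdot G)^2c(G)]\le E[(u\cdot G)^2|c(G)|;G\notin K]\le2\zeta Z_K\le Z/n.
$$

**Step 3: two copies.** Let $P=\bigotimes_ip_i$. The density of $\nu\otimes\nu$ with respect to $P\otimes P$ is proportional to

$$
\exp\Big\{-\frac{|S(y)+S(y')-2b|^2}{4\sigma^2}\Big\}\exp\Big\{-\frac12\Big|\sum_ia_i\Big|^2\Big\},\qquad a_i=\frac{\xi_i(y_i)-\xi_i(y_i')}{\sqrt2\,\sigma}.
$$

Conditions (a) and (b) give $|a_i|^2\le\varepsilon$. Put $v_i=g_i(y_i)-g_i(y_i')$. Exchanging $y_i$ with $y_i'$ preserves $P\otimes P$ and the first exponential, and changes the signs of $a_i$ and $v_i$. We may therefore average the integrand over the $2^n$ exchanges and apply (6) for each fixed $(y,y')$. This gives

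$$
E_{\nu\otimes\nu}\Big(\sum_iv_i\Big)^2\le\Big(1+\frac1{10L}\Big)E_{\nu\otimes\nu}\sum_iv_i^2,\qquad E_{\nu\otimes\nu}\Big(u\cdot\sum_ia_i\Big)^2\le1+\frac1n.
$$

These are (2) and (3), since a variance is half the mean squared difference of two independent copies. □

### 2.2. Convergence of the Gibbs sampler

One *update* chooses $i$ uniformly in $\{1,\dots,n\}$ and redraws $y_i$ from the distribution proportional to

$$
\exp\Big\{-\frac1{2\sigma^2}\Big|\xi_i(y_i)+\sum_{j\ne i}\xi_j(y_j)-b\Big|^2\Big\}\,p_i(dy_i).
$$

For binary data this takes $O(d)$ arithmetic operations, and for real data it is a univariate simulation. Let $\mathcal Q$ be the corresponding kernel and $\mathcal I(\mu,\nu)$ the Kullback divergence.

**Theorem 2.** *Under* (a) *and* (b), *every probability measure $\mu$ satisfies*

$$
\mathcal I(\mu\mathcal Q,\nu)\le\Big(1-\frac9{10n}\Big)\mathcal I(\mu,\nu). \tag{8}
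$$

*If the sampler starts at $y$, with residual $r=|S(y)-b|/\sigma$, and if $0<\delta\le1/2$, then its distribution is within $\delta$ of $\nu$ in total variation after any number*

$$
N\ge7n\log\frac{n+r}\delta \tag{9}
$$

*of updates.*

Appendix B contains the proof. The order $n\log n$ cannot be improved for atomless $p_i$, since every coordinate must be visited.

When the $\xi_i$ are unbounded, one may condition in addition on the indices and values of the observations with $|\xi_i|>\Delta/2$. The other observations then follow a distribution of the form (1) that satisfies (a).

### 2.3. Necessity of the perturbation

A noise level $\sigma=C\Delta$ already hides the contribution of any one observation, so the logarithm in (b) could be mistaken for an artefact of the proof. To see that it is needed, consider

$$
\nu(y)\propto\exp\Big\{-\frac1{2\sigma^2}\Big|\sum_iy_iz_i\Big|^2\Big\},\qquad y\in\{-1,1\}^n,\qquad\Delta=2\max_i|z_i|. \tag{10}
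$$

This is the conditional distribution of the responses in a logistic regression with covariates $z_i$, when the parameter and its perturbed estimate are both zero.

**Theorem 3.** *Consider the distributions* (10) *with rational $z_i$ and $\sigma$ such that $\sigma\ge\Delta\sqrt L/12$.*

(i) *Unless* NP = RP, *no randomised algorithm running in time polynomial in the size of the input simulates all of them within $1/4$ in total variation.*

(ii) *For infinitely many $n$, there are such a distribution and a starting point for which the Gibbs sampler remains at distance at least $1/4$ from $\nu$ during the first $\exp(n^{2/5})$ updates.*

The mechanism is as follows. Many observations with the same covariate add up to a nearly uniform lattice variable. Summing them out replaces the Gaussian weight with a periodic one, of relative amplitude $\exp(-c\sigma^2/\Delta^2)$. Near a minimum, this weight is log-convex. When its amplitude is a small negative power of $n$, there are enough observations to amplify the effect and encode a maximum cut problem. The details are in Appendix C.

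## 3. Goodness of fit for a parametric model

### 3.1. Conditioning on the estimator

Let the observations be independent with positive densities $f_{\theta,i}$, twice continuously differentiable in $\theta$ on an open set $\Theta\subset\mathbb R^d$. Denote by $P_\theta$ their joint distribution, by $S_t(y)$ the score at $t$ and by $J_t(y)$ the observed information.

Let $W$ be an independent standard normal vector. The perturbed estimator $\hat\theta(y,W)$ is a measurable rule that either reports a failure or returns a solution of

$$
S_{\hat\theta}(y)+\sigma W=0,\qquad J_{\hat\theta}(y)\succ0.
$$

Let $E_t=\{y:\hat\theta(y,-S_t(y)/\sigma)=t\}$. For fixed $y$, the map $t\mapsto-S_t(y)/\sigma$ is a bijection from $\{t:y\in E_t\}$ onto the values of $W$ for which the rule succeeds. Its Jacobian is $J_t(y)/\sigma$. As observed by Barber and Janson (2022), the distribution of the sample given $\hat\theta=t$ is therefore

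$$
P_\theta(dy\mid\hat\theta=t)\ \propto\ e^{-|S_t(y)|^2/2\sigma^2}\,\det J_t(y)\ \mathbb I_{E_t}(y)\ P_\theta(dy). \tag{11}
$$

We fix $t$ and make the following assumptions.

**H1** The scores $\xi_i=\nabla\log f_{t,i}$ satisfy (a) and (b), and are centred under $P_t$.

**H2** The expectation $\bar J$ of $J_t$ under $P_t$ is positive definite. Each matrix function $M_i=-\bar J^{-1/2}(\nabla^2\log f_{t,i})\bar J^{-1/2}$ has a range of diameter at most $\kappa/n$ in nuclear norm.

**H3** $P_t(\{J_t\succ0\}\setminus E_t)\le\beta<1$.

If the log-likelihood is strictly concave and $\hat\theta$ maximises its perturbed version, **H3** holds with $\beta=0$. In that case we read $1/\log(1/\beta)$ as zero.

The determinant in (11) is not a product over observations, but it has a close upper bound which is one. With $M(y)=\sum_iM_i(y_i)$, set

$$
\nu(dy)\propto e^{-|S_t(y)|^2/2\sigma^2+\operatorname{tr}M(y)}\,P_\theta(dy),\qquad \omega(y)=\det M(y)\,e^{d-\operatorname{tr}M(y)}\,\mathbb I_{E_t}(y). \tag{12}
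$$

Then $\nu$ has the form (1), $0\le\omega\le1$, and (11) is proportional to $\omega\nu$. One *trial* runs the Gibbs sampler for $\nu$ from the observed sample, for the number of updates given in (9), and accepts the result $Y$ with probability $\omega(Y)$. The residual of the observed sample is $r=|W|$, whether or not the model is true.

**Theorem 4.** *Assume* **H1**–**H3**, *and let $\bar\omega=E_\nu[\omega]$. For any $\theta$ and $0<\delta<\min(\bar\omega,1/2)$, the first accepted sample is within $2\delta/\bar\omega$ of* (11) *in total variation, and the expected number of independent trials is at most $1/(\bar\omega-\delta)$. For the plug-in choice $\theta=t$,*

$$
\bar\omega\ \ge\ 1-\frac{10\,\kappa^2dL}n-\frac{5\,dL}{\log(1/\beta)}. \tag{13}
$$

The proof, in Appendix D, uses (3) to obtain a lower bound on the normalising constant without a local limit theorem. The choice $\theta=t$ is the one made by Barber and Janson (2022). Whenever the right side of (13) is bounded away from zero, each of their replicates can thus be produced, almost independently of the data given $\hat\theta$, in an expected number $O(n\log\{(n+|W|)/\delta\})$ of updates.

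### 3.2. The conditional predictive p-value

The p-value of Robert and Rousseau (2002) also integrates $\theta$ against its posterior given the estimator. We treat this step for exponential regression models,

$$
P_\theta(dy)=\exp\{\theta\cdot S(y)-A(\theta)\}\prod_ip_i(dy_i).
$$

The perturbed equation is now $\nabla A(\hat\theta)=b$, where $b=S(X^n)+\sigma W$ and $X^n$ is the observed sample. We condition on $b$, which is equivalent to $\hat\theta$ whenever the latter exists.

Given $b$ and $\theta$, the sample has a distribution $\nu_\theta$ of the form (1). For a prior density $\pi_0$, the conditional predictive distribution is

$$
m_0(dy\mid b)=\int\nu_\theta(dy)\,\pi_0(\theta\mid b)\,d\theta.
$$

For a test statistic $H$, let $p_{cpred}$ be the $m_0(\cdot\mid b)$-probability that $H(Y^n)$ exceeds $H(X^n)$, with ties broken by an independent uniform variable. We add one assumption.

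**H4** For some $\Lambda\ge3\sigma^2$, the function $A(\theta)-\log\pi_0(\theta)-\Lambda|\theta|^2/2$ is convex, with the value $+\infty$ allowed.

One *cycle* draws $\theta$ from the ordinary posterior $\pi_0(\theta\mid y)$ given the current sample $y$, and then runs the Gibbs sampler for $\nu_\theta$ from $y$.

**Theorem 5.** *Assume* (a), (b) *and* **H4**.

(i) *For every observed sample, every $W$ and $0<\delta\le1/2$, a replicate within $\delta$ of $m_0(\cdot\mid b)$ in total variation is obtained from the observed sample in $k=\lceil2\log_2(2n/\delta)\rceil$ cycles of $\lceil7n\log\{2k(2n+|W|)/\delta\}\rceil$ updates each.*

(ii) *Let $\bar\theta$ be the mean of $\pi_0(\cdot\mid X^n)$. For every $\theta$, every statistic $H$ and every $\alpha\in[0,1]$,*

$$
\big|P_\theta(p_{cpred}\le\alpha)-\alpha\big|\le\sigma\Big(E_\theta|\bar\theta-\theta|^2+\frac d\Lambda\Big)^{1/2}. \tag{14}
$$

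The proof is in Appendix E. Part (i) makes no assumption on the origin of the data. A Monte Carlo test based on $m$ independent runs therefore has, under every alternative, a power within $m\delta$ of the test based on $m$ exact independent replicates.

### 3.3. Two illustrations

Consider first logistic regression with $|z_i|^2\le Cd$. Take a uniform prior on a convex body on which $\nabla^2A\succeq cnI_d$, with $c$ and $C$ fixed, and choose $\sigma=4\Delta\sqrt L$. Then $\sigma^2=O(d\log n)$, and Theorem 5 applies for $d$ up to a constant multiple of $n/\log n$.

For $\theta$ in the body, strong concavity places the posterior mode within $|S-\nabla A(\theta)|/\Lambda$ of $\theta$. By **A2**, the posterior mean is within $\sqrt{d/\Lambda}$ of the mode. Hence $E_\theta|\bar\theta-\theta|^2=O(d/n)$, and the error (14) is $O(d\sqrt{\log n/n})$ for all statistics. For fixed $d$, this is the order $n^{-1/2}$ found by Robert and Rousseau (2002) for exact conditioning, up to a logarithm.

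For a model outside the exponential families, take $Y_i=z_i\cdot\theta+e_i$ with standard logistic errors and a design of full rank. The scores are $z_i\tanh\{(y-z_i\cdot t)/2\}$ and the log-likelihood is strictly concave. We may take

$$
\Delta=2\max_i|z_i|,\qquad\beta=0,\qquad\kappa=\frac{3n}2\max_i\,z_i^T\Big(\sum_jz_jz_j^T\Big)^{-1}z_i.
$$

If (b) holds and all leverages are $O(d/n)$, the acceptance probability in (13) tends to one as soon as $d^3\log n=o(n)$.

## A. Results used in the proofs

**A1** (Prékopa–Leindler; see Brascamp and Lieb, 1976.) If $f_1,f_2,h$ are nonnegative measurable functions on $\mathbb R^d$ with $h((x+x')/2)\ge\sqrt{f_1(x)f_2(x')}$ for all $x,x'$, then $\int h\ge(\int f_1\int f_2)^{1/2}$.

**A2** (Brascamp and Lieb, 1976; Bakry and Émery, 1985; Bobkov and Ledoux, 2000.) Let $\rho\propto e^{-U}$ be a probability density on $\mathbb R^d$, where $U-\lambda|\cdot|^2/2$ is convex with values in $(-\infty,+\infty]$ and $\lambda>0$. Its covariance is at most $I_d/\lambda$, and every smooth positive density $g$ with respect to $\rho$ satisfies

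$$
\mathcal I(g\rho,\rho)\le\frac1{2\lambda}\int|\nabla\log g|^2g\,d\rho.
$$

Also, the mean squared distance to the mode is at most $d/\lambda$, by comparison with a normal density along each ray from the mode.

**A3** (See Boucheron *et al.*, 2013, Chapter 4.) The divergence $\mathcal I(\mu,\nu)$ is the supremum of $E_\mu h-\log E_\nu e^h$ over bounded $h$. In particular, if $\log E_\nu e^{s(h-E_\nu h)}\le vs^2/2$ for all real $s$, then $(E_\mu h-E_\nu h)^2\le2v\,\mathcal I(\mu,\nu)$. Pinsker's inequality bounds the total variation distance by $\{\mathcal I(\mu,\nu)/2\}^{1/2}$.

**A4** (Bounded differences; *ibid.*, Chapter 6.) If a function $h$ of $n$ independent variables changes by at most $c$ when one variable changes, then $\log Ee^{s(h-Eh)}\le nc^2s^2/8$, and $P(h-Eh>x)\le e^{-2x^2/(nc^2)}$ for $x>0$.

**A5** (Yannakakis, 1978.) The maximum cut problem is NP-complete on graphs of degree at most three.

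## B. Proof of Theorem 2

Put $\eta=1/(10L)$ and $C=1+\eta$. Subscripts on measures denote marginals. We first show that

$$
\sum_i\mathcal I(\mu_i,\nu_i)\le C\,\mathcal I(\mu,\nu). \tag{15}
$$

Let the $h_i$ be bounded with $E_{\nu_i}e^{h_i}=1$, and define

$$
\psi(s)=\log E_\nu\prod_i\{1-s+se^{h_i(Y_i)}\}^{1/C},\qquad0\le s\le1.
$$

Then $\psi(0)=\psi'(0)=0$. Let $\nu^s$ be $\nu$ reweighted by the product in this formula, and let $g_i=(e^{h_i}-1)/(1-s+se^{h_i})$. Applying (2) to $\nu^s$ gives

$$
\psi''(s)=\frac1{C^2}\operatorname{Var}_{\nu^s}\Big(\sum_ig_i\Big)-\frac1C\sum_iE_{\nu^s}g_i^2\le0.
$$

Hence $\psi(1)\le0$, and **A3** gives $\sum_iE_{\mu_i}h_i\le C\,\mathcal I(\mu,\nu)$. Taking the supremum over the $h_i$ proves (15).

We may assume $\mathcal I(\mu,\nu)<\infty$. For a set $F$ of indices, let

$$
D(F)=\mathcal I(\mu,\nu)-\mathcal I(\mu_{F^c},\nu_{F^c}).
$$

By the chain rule, $D(F)$ is the mean divergence between the conditional distributions of $Y_F$ given $Y_{F^c}$. For $i\in F$, the difference $D(F)-D(F\setminus\{i\})$ is the mean divergence between their $i$th marginals. Since (15) holds for every conditional distribution of $\nu$,

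$$
\sum_{i\in F}\{D(F)-D(F\setminus\{i\})\}\le C\,D(F).
$$

Let $D_k$ be the average of $D(F)$ over sets of size $k$. Averaging gives $D_{k-1}\ge(1-C/k)D_k$. As $\sum_{j<n}1/j\le L$,

$$
D_1\ge D_n\prod_{k=2}^n\Big(1-\frac Ck\Big)=\frac{D_n}n\prod_{j=1}^{n-1}\Big(1-\frac\eta j\Big)\ge\frac{1-\eta L}n\,D_n=\frac9{10n}\,\mathcal I(\mu,\nu).
$$

Redrawing coordinate $i$ lowers the divergence by exactly $D(\{i\})$. Convexity of the divergence now yields (8).

It remains to handle a fixed starting point. Put $D=n+r$ and $R=D/\delta\ge4$. Everywhere $|S-b|\le\sigma r+n\Delta$, so changing one coordinate changes $|S-b|^2/2\sigma^2$ by at most $D$. Each new value therefore has a conditional density at most $e^D$ with respect to the corresponding $p_i$. Likewise $dP/d\nu\le e^{nD}$, where $P=\bigotimes_ip_i$.

After $N_1=\lceil n\log2R\rceil$ updates, every index has been chosen, except on an event of probability at most $ne^{-N_1/n}\le\delta/2$. Given that every index has been chosen, the state has a density at most $e^{N_1D}$ with respect to $P$. Its divergence from $\nu$ is then at most

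$$
(N_1+n)D\le nRD\le\delta^2R^3.
$$

By (8), a further $N_2=\lceil(10n/9)\log(2R^3)\rceil$ updates bring the divergence below $\delta^2/2$. Pinsker's inequality then bounds the conditional distance by $\delta/2$. Finally, $N_1+N_2\le7n\log R$ since $n\ge2$ and $R\ge4$. □

## C. Proof of Theorem 3

Take a graph of degree at most three with $v$ vertices, and orient its edges arbitrarily. We may assume $v$ large by adding isolated vertices. Set $\sigma=1$, $R=v^4$ and $\ell=2v^5+1$. Choose, in polynomial time, a rational $a\in(0,1)$ such that

$$
v^{-2}\le q:=e^{-\pi^2/(2a^2)}\le2v^{-2}.
$$

Each edge is given $R^2$ coordinates of $\mathbb R^d$. There are two kinds of observations.

1. Each vertex has $R$ *main* observations. Their covariate equals $a/(4R)$ on the coordinates of outgoing edges, $-a/(4R)$ on those of incoming edges, and zero elsewhere.
2. Each coordinate has $\ell$ *auxiliary* observations, whose covariate equals $a$ on this coordinate and zero elsewhere.

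All covariates have norm at most $a$, and $n\le4v^{14}$. Thus

$$
\Delta^2L\le4a^2\log(8v^{14})=14\pi^2+o(1)<144,
$$

so that $\sigma\ge\Delta\sqrt L/12$.

Let $m_u\in[-1,1]$ be the average of the main observations at vertex $u$. Their contribution to a coordinate of the edge $(u,u')$ is $x=a(m_u-m_{u'})/4$, and $|x|\le a/2$. Summing out the auxiliary observations of this coordinate gives a factor proportional to

$$
\Gamma(x)=\sum_{s\text{ odd}}\frac{P(T_\ell=s)}{P(T_\ell=1)}\,e^{-(x+as)^2/2},
$$

where $T_\ell$ is a sum of $\ell$ independent symmetric signs. For $|s|\le\ell$, the ratio of probabilities equals

$$
\prod_{j=1}^{(|s|-1)/2}\frac{\ell+1-2j}{\ell+1+2j}.
$$

It therefore lies between $1-s^2/\ell$ and $1$ for every odd $s$. Replacing it with $1$ changes $\Gamma$ by $O(\ell^{-1}a^{-3})$. Poisson summation gives

$$
\sum_{s\text{ odd}}e^{-(x+as)^2/2}=\frac{\sqrt{2\pi}}{2a}\Big\{1+2\sum_{j\ge1}(-1)^jq^{j^2}\cos\frac{\pi jx}a\Big\}.
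$$

Since $\ell^{-1}a^{-2}=O(q^2)$, we obtain, uniformly for $|x|\le a/2$,

$$
\log\Gamma(x)=\log\frac{\sqrt{2\pi}}{2a}-2q\cos\frac{\pi x}a+O(q^2).
$$

The marginal distribution of the main observations is thus proportional to

$$
\exp\big[2qR^2\{\Phi(m)+O(qv)\}\big],\qquad\Phi(m)=\sum_{(u,u')}\Big\{1-\cos\frac{\pi(m_u-m_{u'})}4\Big\},
$$

where the sum is over edges and the remainder is uniform in $m$.

The function $\Phi$ is convex on $[-1,1]^v$, and at each corner it equals the size of the corresponding cut. Its maximum $\Phi^*$ is therefore the size of a maximum cut. For large $v$, the remainder $O(qv)$ is at most $1/8$ in absolute value. Comparison with one optimal configuration gives

$$
\nu\{\Phi(m)\le\Phi^*-1/2\}\le2^{Rv}e^{-qR^2/2}\le2^{v^5}e^{-v^6/2}\le e^{-v^6/3}. \tag{16}
$$

To prove (i), run the supposed sampler and define a cut by picking one main observation at random at each vertex. By Jensen's inequality, the expected size of this cut given the sample is at least $\Phi(m)$. If $\Phi(m)>\Phi^*-1/2$, the cut is then maximum with probability at least $1/2$, because cut sizes are integers. By (16), a maximum cut is found in polynomial time with probability at least $3/8-o(1)$. The size of a cut can be checked, so **A5** gives NP = RP.

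For (ii), take a graph with a single edge $(u,u')$. The event $\Phi>1/2$ splits into the two symmetric events

$$
B_\pm=\{\pm(m_u-m_{u'})>4/3\}.
$$

For large $v$, each has probability between $1/3$ and $1/2$, and one update cannot lead from one to the other. Start the chain from $\nu(\cdot\mid B_+)$. Its density with respect to $\nu$ is at most $3$ at all times, so by (16) it leaves $B_+$ within $N$ updates with probability at most $3Ne^{-v^6/3}$. For $N\le\exp(n^{2/5})\le\exp(2v^{28/5})$, this is below $1/4$. Some fixed starting point in $B_+$ satisfies the same bound, and (ii) follows. □

## D. Proof of Theorem 4

Let $\mu$ be the distribution of one trial. By Theorem 2, $\|\mu-\nu\|_1\le2\delta$ and $E_\mu\omega\ge\bar\omega-\delta$. The accepted sample has distribution $\omega\mu/E_\mu\omega$, whose total variation distance from $\omega\nu/\bar\omega$ is at most $\|\omega\mu-\omega\nu\|_1/\bar\omega\le2\delta/\bar\omega$. This proves the first statements.

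For (13), write $P=P_t$ and $S=S_t$. We may assume $\kappa^2\le n$, since the bound is trivial otherwise. Let $\rho$ be the density of $B=S+\sigma W$ under $P$. Differentiating twice and applying (3) gives

$$
\nabla^2\log\rho(b)=-\frac{I_d}{\sigma^2}+\frac{\operatorname{Cov}(S\mid B=b)}{\sigma^4}\preceq\frac{I_d}{n\sigma^2}.
$$

Thus $\log\rho(b)-|b|^2/(2n\sigma^2)$ is concave. We also have $EB=0$ and $E|B|^2\le\sigma^2(d+n)$. By Jensen's inequality and the Gaussian upper bound on entropy,

$$
-\log\rho(0)\le-E\log\rho(B)+\frac{d+n}{2n}\le\frac d2\log\Big\{2\pi e\sigma^2\Big(1+\frac nd\Big)\Big\}+\frac{d+n}{2n}.
$$

It follows that

$$
K_0:=-\log E_Pe^{-|S|^2/2\sigma^2}\le\frac d2(1+L)+\frac{d+n}{2n}\le\frac32dL.
$$

Let $\nu_0\propto e^{-|S|^2/2\sigma^2}P$, so that $\mathcal I(\nu_0,P)\le K_0$. Put $K_1=\mathcal I(\nu,P)$ and $h=\operatorname{tr}M-d$, which is centred under $P$. By **H2**, **A4** and **A3**, any distribution $\mu$ satisfies $|E_\mu h|\le\{\mathcal I(\mu,P)/2\}^{1/2}$. From (12) and Jensen's inequality,

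$$
K_1\le E_\nu h+K_0-\log E_{\nu_0}e^h\le K_0+\frac{\sqrt{K_1}+\sqrt{K_0}}{\sqrt2}.
$$

Hence $\sqrt{K_1}\le\sqrt{K_0}+1/\sqrt2$, and $K_1\le3dL+1$.

Let $V$ be the Frobenius norm of $M-I_d$, and let $F=\{J_t\succ0\}\setminus E_t$. Then

$$
1-\omega\le V^2+\mathbb I_F. \tag{17}
$$

Indeed, $V\ge1$ if $M$ is not positive definite. Otherwise each eigenvalue $1+x$ contributes a factor $(1+x)e^{-x}$ lying between $\max(0,1-x^2)$ and $1$.

Independence and **H2** give $E_PV^2\le\kappa^2/(2n)$. By **A4**, the variable $X=(V-E_PV)_+$ satisfies $P(X>x)\le e^{-2nx^2/\kappa^2}$, and hence $E_Pe^{nX^2/\kappa^2}\le2$. Using **A3**,

$$
E_\nu V^2\le\frac{\kappa^2}n+2E_\nu X^2\le\frac{\kappa^2}n(1+2K_1+2\log2)\le\frac{10\kappa^2dL}n.
$$

If $\beta=0$, then $\nu(F)=0$. Otherwise **A3**, applied to $\log(1/\beta)\mathbb I_F$, gives

$$
\nu(F)\log(1/\beta)\le K_1+\log2\le5dL.
$$

Substituting these bounds in (17) proves (13). □

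## E. Proof of Theorem 5

For $s\in\mathbb R^d$, let

$$
\Psi(s)=\log\int e^{\theta\cdot s-A(\theta)}\pi_0(\theta)\,d\theta.
$$

By **H4** and **A2**, $0\preceq\nabla^2\Psi\preceq I_d/\Lambda$.

**1. Simulation.** The decomposition used here is similar to that of Bauerschmidt and Bodineau (2019). Write $\pi_b=\pi_0(\cdot\mid b)$ and $m_b=m_0(\cdot\mid b)$. We have

$$
\pi_b(\theta)\propto\pi_0(\theta)e^{-A(\theta)}Z(\theta),\qquad Z(\theta)=\int e^{\theta\cdot S-|S-b|^2/2\sigma^2}\prod_idp_i.
$$

By (3), for all $\theta\in\mathbb R^d$,

$$
\nabla^2\log Z(\theta)=\operatorname{Cov}_{\nu_\theta}(S)\preceq\tfrac32\sigma^2I_d\preceq\tfrac12\Lambda I_d. \tag{18}
$$

In particular, **A2** applies to $\pi_b$ with $\lambda=\Lambda/2$.

Consider first ideal cycles, in which $Y$ is drawn exactly from $\nu_\theta$. Under $\pi_b(d\theta)\nu_\theta(dy)$, the conditional distribution of $\theta$ given $y$ is $\pi_0(\theta\mid y)$. Suppose that $Y\sim\mu=hm_b$, with $\mathcal I(\mu,m_b)<\infty$, and draw $\theta$ from $\pi_0(\cdot\mid Y)$. Then $\theta$ has distribution $\mu'=g\pi_b$, where $g(\theta)=E_{\nu_\theta}h$. Given $\theta$, the sample has distribution $\mu_\theta=h\nu_\theta/g(\theta)$.

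By (18), $\log E_{\nu_\theta}e^{u\cdot(S-E_{\nu_\theta}S)}\le\Lambda|u|^2/4$. Hence **A3** gives

$$
|\nabla\log g(\theta)|^2=|E_{\mu_\theta}S-E_{\nu_\theta}S|^2\le\Lambda\,\mathcal I(\mu_\theta,\nu_\theta).
$$

By **A2** and the chain rule,

$$
\mathcal I(\mu',\pi_b)\le\int\mathcal I(\mu_\theta,\nu_\theta)\,\mu'(d\theta)=\mathcal I(\mu,m_b)-\mathcal I(\mu',\pi_b).
$$

Drawing $\theta$ thus at least halves the divergence, and drawing $Y$ cannot increase it.

The first draw is from $\pi_0(\cdot\mid X^n)$, and $\pi_b$ is a mixture of the distributions $\pi_0(\cdot\mid y)$. By convexity and the bound on $\nabla^2\Psi$, the divergence of the first draw is at most

$$
\sup_y\frac{|S(X^n)-S(y)|^2}{2\Lambda}\le n^2.
$$

After $k$ ideal cycles, the total variation distance to $m_b$ is therefore at most $n2^{-k/2}\le\delta/2$.

Every sample has a residual of at most $|W|+n$. By Theorem 2, each actual cycle is within $\delta/(2k)$ of an ideal one. Adding these errors proves (i).

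**2. Calibration.** The logarithm of the density of the prior predictive distribution with respect to $P_\theta$ is $R(S)$, where

$$
R(s)=\Psi(s)-\theta\cdot s+A(\theta).
$$

Put $S=S(X^n)$, $u=\nabla R(S)=\bar\theta-\theta$ and $\gamma=\sigma^2/\Lambda\le1/3$. Define

$$
\tilde R(b)=\sup_s\{R(s)-|s-b|^2/2\sigma^2\}.
$$

We have $0\le R(s)-R(S)-u\cdot(s-S)\le|s-S|^2/(2\Lambda)$. Maximising the resulting lower and upper bounds, with $b=S+\sigma W$, gives

$$
\sigma u\cdot W+\frac{\sigma^2|u|^2}2\ \le\ \tilde R(b)-R(S)\ \le\ \frac{|\sigma u+W|^2}{2(1-\gamma)}-\frac{|W|^2}2. \tag{19}
$$

Since $W$ is independent of $X^n$, the left inequality shows that $E_\theta e^{R(S)-\tilde R(b)}\le1$. Let $\varrho(b)=E_\theta[e^{R(S)}\mid b]$. Jensen's inequality then gives $E_\theta\log\varrho(b)\le E_\theta\tilde R(b)$. As $dm_b/d\nu_\theta=e^{R(S)}/\varrho(b)$, the right inequality in (19) yields

$$
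E_\theta\,\mathcal I(\nu_\theta,m_b)=E_\theta[\log\varrho(b)-R(S)]\le\frac{\sigma^2E_\theta|u|^2+\gamma d}{2(1-\gamma)}\le\sigma^2\Big(E_\theta|\bar\theta-\theta|^2+\frac d\Lambda\Big).
$$

The left side is the divergence between two joint distributions of $(b,X^n)$ with the same marginal for $b$. The first is the true one. Under the second, $X^n$ given $b$ follows $m_b$, so that $p_{cpred}$ is exactly uniform for every $H$. Pinsker's inequality gives (14). □
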